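# A Short Proof of the Efficiency Bound for Weighted Proportional Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract–** Nguyen and Vojnović showed that when revenue-maximizing providers sell resources by weighted proportional allocation to price anticipating users with δ-utility functions, every equilibrium attains a $1/(1+2/\sqrt3+\delta)$ fraction of the maximum social welfare. For linear utilities ($\delta=0$) this is tight. We prove their theorem by differentiating one explicit function along a line segment. The proof needs no concavity of the revenue, no separating hyperplane, no Lagrange multipliers and no auxiliary game. Under their concavity hypothesis, the same derivative also gives their $k/(k+1)$ revenue bound.

We use their equilibrium notion and, with several providers, their hypothesis that all shifts of the utilities are δ-utilities. We make explicit three assumptions that are tacit in their argument: utilities are twice differentiable, equilibrium revenues are positive, and feasible sets are downward closed unless marginal revenues are non-negative. The efficiency bound is false without the second or the third.

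## 1 Introduction

Proportional allocation divides a resource among users in the ratio of their bids. It maximizes social welfare when users take prices as given (Kelly [6]), and loses at most a quarter of it when they anticipate their effect on prices (Johari and Tsitsiklis [5]). In both results the provider is passive. Nguyen and Vojnović [8, 9] asked how much welfare survives when the provider discriminates among users to raise revenue.

**The Mechanism.** A provider with a convex set $\mathcal P$ of feasible allocations announces weights $C_1,\dots,C_n$. User $i$ pays a bid $w_i$ and receives
$$x_i=C_i\,\frac{w_i}{\sum_j w_j}.$$
The provider chooses the weights to maximize the sum of the resulting bids, subject to $\vec x\in\mathcal P$.

**Summary of the Results.** We give new proofs of the following results of [8], for twice differentiable utilities and, under price anticipating users, positive equilibrium revenues. Throughout,
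$$\kappa=\begin{cases}1&\text{for price taking users,}\\ 1+2/\sqrt3&\text{for price anticipating users.}\end{cases}$$

- The main theorem (Theorem 4) says that the efficiency is at least $1/(\kappa+\delta)$ for any number of providers, each responding optimally to the others' allocations. It assumes that all shifts of the utilities $U_i$ are δ-utilities, and that the feasible sets are downward closed or the functions $tU_i'(t)$ are non-decreasing. With one provider no shifts are needed (Theorem 3). We drop the concavity condition in the original definition of a δ-utility.
- For linear utilities and one provider, the worst-case efficiency is exactly $1/\kappa$ (Theorem 2).
- If each $tU_i'(t)$ is concave, a single provider earns at least $k/(k+1)$ times the revenue of price discrimination with $k$ users removed (Theorem 1).

The revenue is defined only implicitly, as the root of an equation. The original proof establishes its concavity, reduces the feasible set to a half-space, and transfers the resulting bound from a linear game to the given one. We instead *hold the revenue fixed* in its defining equation. The provider's optimum then maximizes an explicit sum of one-variable functions, and the first-order condition for this sum gives the bound directly in the given game.

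**Outline of the paper.** Section 2 presents the model and the first-order condition. Section 3 treats revenue, Section 4 welfare with one provider, and Section 5 several providers. Section 6 compares the proof with earlier work, and Section 7 concludes. The Appendix shows why two of the assumptions are needed. The whole proof of the main theorem consists of Proposition 1, Lemmas 1 and 2, and the summation in Section 5.

## 2 Notation and Assumptions

Until Section 5 there is one provider, with a convex feasible set $\mathcal P\subseteq\mathbb R^n_+$. Each utility $U_i:\mathbb R_+\to\mathbb R_+$ is continuous, non-decreasing, concave, and twice differentiable on $(0,\infty)$. Put
$$r_i(t)=tU_i'(t),\qquad r_i(0)=0.$$
The derivative $r_i'(0)=U_i'(0+)$ may be $+\infty$, and we use the convention $\infty\cdot0=0$. Since $U_i''\le0$ and $U_i(0)\ge0$,
$$t\,r_i'(t)\le r_i(t)\le U_i(t).\tag{1}$$
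At an equilibrium allocation $\vec x$, defined below as in [8], we write $v_i=r_i'(x_i)$ for the *marginal revenue* from user $i$.

### 2.1 Price Taking Users

A price taking user who receives $x_i$ pays the unit price $U_i'(x_i)$, and so pays $r_i(x_i)$ in total. An *equilibrium* is a maximizer $\vec x$ of $\sum_i r_i(z_i)$ over $\vec z\in\mathcal P$. Differentiating at $\vec x$ along the segment towards $\vec z$ gives
$$\sum_i v_i(z_i-x_i)\le0\qquad\text{for all }\vec z\in\mathcal P.\tag{2}$$

### 2.2 Price Anticipating Users

Let $R=\sum_jw_j>0$ be the revenue and $y_i=w_i/R$ the share paid by user $i$. A positive bid that maximizes the user's surplus satisfies $U_i'(x_i)C_i(R-w_i)/R^2=1$. Multiplying by $w_i$ gives
$$(1-y_i)\,r_i(x_i)=Ry_i,\tag{3}$$
which also holds for a zero bid. Thus $y_i=r_i(x_i)/(r_i(x_i)+R)<1$. The shares sum to one, so $F(\vec x,R)=1$, where
$$F(\vec z,\rho)=\sum_i\frac{r_i(z_i)}{r_i(z_i)+\rho}.$$

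Accordingly, the revenue $R(\vec z)$ of an allocation $\vec z$ is the unique $\rho>0$ with $F(\vec z,\rho)=1$. This root exists when at least two of the $r_i(z_i)$ are positive, and otherwise we set $R(\vec z)=0$. In both cases, monotonicity of $F$ in $\rho$ shows that for $\rho>0$,
$$R(\vec z)\le\rho\iff F(\vec z,\rho)\le1.\tag{4}$$
An *equilibrium* is a maximizer $\vec x$ of $R(\cdot)$ over $\mathcal P$ with $R=R(\vec x)>0$. Positivity is automatic if the provider can sell to two users at positive prices.

**Proposition 1** *At an equilibrium under price anticipating users,*
$$\sum_i(1-y_i)^2\,v_i\,(z_i-x_i)\le0\qquad\text{for all }\vec z\in\mathcal P,\tag{5}$$
*and*
$$\sum_i(1-y_i)^2\,r_i(x_i)=R\Big(1-\sum_iy_i^2\Big).\tag{6}$$

**Proof.** Keep $R$ fixed. By (4), the function $t\mapsto F(\vec x+t(\vec z-\vec x),R)$ is at most $1$ on $[0,1]$, and it equals $1$ at $t=0$. Its right derivative at $0$ is therefore non-positive. That derivative is
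$$\sum_i\frac{R\,v_i(z_i-x_i)}{(r_i(x_i)+R)^2}=\frac1R\sum_i(1-y_i)^2v_i(z_i-x_i),$$
which proves (5). No term is $-\infty$, because $v_i$ can be infinite only when $x_i=0$. For (6), multiply (3) by $1-y_i$ and sum over $i$. ∎

**Remark** The provider's optimality enters our bounds only through (2) and (5). They therefore also hold at local maxima of the revenue.

## 3 Revenue

This section is not needed for the welfare bounds. By Section 2.1, $\sum_i r_i(z_i)$ is the revenue from selling $\vec z$ at an individual price to each user. The benchmark of [8] removes the $k$ users whose loss hurts such a seller most:
$$R^*_{n-k}=\min_{|S|=n-k}\ \sup_{\vec z\in\mathcal P}\ \sum_{i\in S}r_i(z_i).$$

**Theorem 1** ([8, Theorem 1]) *If every $r_i$ is concave, the equilibrium revenue under price anticipating users satisfies $R\ge\frac{k}{k+1}R^*_{n-k}$ for $1\le k<n$.*

**Comments.** The proof shows that one may always remove the $k$ highest bidders.

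**Proof.** Number the users so that $y_1\ge\dots\ge y_n$, put $y=y_{k+1}$, and let $\vec z\in\mathcal P$. Concavity gives $r_i(z_i)\le r_i(x_i)+v_i(z_i-x_i)$. Hence, by (5) and (6),
$$(1-y)^2\sum_{i>k}r_i(z_i)\le\sum_i(1-y_i)^2r_i(z_i)\le R\big(1-(k+1)y^2\big)\le\frac{k+1}{k}R\,(1-y)^2.$$
The two sides of the last inequality differ by $R\,(1-(k+1)y)^2/k$. Dividing by $(1-y)^2$ finishes the proof. ∎

**Remark** This theorem needs neither second derivatives nor positive revenue. If a concave $r_i$ has a corner at $x_i$, read $v_i$ as the one-sided derivative on the side of $z_i$, both here and in Proposition 1. If $R(\cdot)$ vanishes on $\mathcal P$, taking midpoints shows that at most one user ever has $r_i(z_i)>0$, so $R^*_{n-k}=0$.

## 4 Social Welfare

An equilibrium $\vec x$ has *efficiency* at least $\eta$ if $\sum_iU_i(x_i)\ge\eta\sum_iU_i(z_i)$ for every feasible $\vec z$. All our efficiency bounds rest on the next lemma.

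**Lemma 1** *At an equilibrium with $v_i\ge0$ for every $i$,*
$$\sum_iv_iz_i\le\kappa\sum_ir_i(x_i)\qquad\text{for all }\vec z\in\mathcal P.$$

**Proof.** By (1), $v_ix_i\le r_i(x_i)$. Together with (2), this settles the price taking case.

For price anticipating users, let $y=\max_iy_i$. By (5) and (6),
$$(1-y)^2\sum_iv_iz_i\le\sum_i(1-y_i)^2v_iz_i\le\sum_i(1-y_i)^2r_i(x_i)\le R(1-y^2).$$
By (3), a user with the largest share has $r_i(x_i)=Ry/(1-y)$. Every other user has $r_i(x_i)\ge Ry_i$, and their shares sum to $1-y$. Thus
$$\sum_iv_iz_i\le R\,\frac{1+y}{1-y},\qquad\sum_ir_i(x_i)\ge R\Big(\frac{y}{1-y}+1-y\Big)=R\,\frac{1-y+y^2}{1-y}.$$
Since $1/\kappa=2\sqrt3-3$, the lemma follows from the identity
$$1-y+y^2=(2\sqrt3-3)(1+y)+(y+1-\sqrt3)^2.\tag{7}$$
∎

### 4.1 Efficiency for Linear Utility Functions

**Theorem 2** ([8, Theorem 2]) *Let $U_i(t)=v_it$ with $v_i>0$ for every $i$. Every equilibrium has efficiency $1$ under price taking users, and at least $1/(1+2/\sqrt3)$ under price anticipating users. The latter constant is best possible, even for a single capacity constraint.*

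**Proof.** Here $r_i=U_i$, so both bounds are Lemma 1.

*Tightness.* Let $y_1=y=\sqrt3-1$ and $y_2=\dots=y_n=(1-y)/(n-1)$. Take
$$v_i=\frac1{(1-y_i)^2},\qquad x_i=y_i(1-y_i),\qquad\mathcal P=\Big\{\vec z\in\mathbb R_+^n:\sum_iz_i\le\sum_ix_i\Big\}.$$
The $i$th term of $F(\vec z,1)$ is $z_i/(z_i+(1-y_i)^2)$. It is concave in $z_i$, with value $y_i$ and slope $1$ at $x_i$. Hence $F(\vec x,1)=1$, and $F(\vec z,1)\le1+\sum_i(z_i-x_i)\le1$ on $\mathcal P$. By (4), $\vec x$ is an equilibrium with revenue $1$.

As $n\to\infty$, its welfare $\sum_iy_i/(1-y_i)$ tends to $(1-y+y^2)/(1-y)$. Giving the whole capacity to user $1$ yields welfare $(1-\sum_iy_i^2)/(1-y)^2$, which tends to $(1+y)/(1-y)$. By (7), the ratio of these limits is $2\sqrt3-3$. ∎

### 4.2 Efficiency for δ-utility Functions

**Definition 1** *Let $U$ be a utility and $r(t)=tU'(t)$. Let $x_0$ be a maximizer of $r$, or $\infty$ if there is none. For $\delta\ge0$, we call $U$ a δ-utility if*
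$$U(b)\le\delta U(a)+r'(a)\,b\qquad\text{for all }a,b\in\mathbb R_+\text{ with }a\le x_0.\tag{8}$$

The definition in [8] also requires $r$ to be concave on $[0,x_0]$, which we do not need.

A set $\mathcal P$ is *downward closed* if lowering coordinates within $\mathbb R_+^n$ preserves feasibility. An example is $\{\vec z\ge0:A\vec z\le\vec b\}$ with $A\ge0$. We use the following condition.

**(D)** *Every feasible set is downward closed, or every $r_i$ is non-decreasing.*

Such a condition is tacit in [8], where the separating hyperplanes are taken to have non-negative coefficients. The Appendix shows that the bound fails without it.

**Theorem 3** ([8, Theorem 3]) *If every $U_i$ is a δ-utility and (D) holds, then every equilibrium has efficiency at least $1/(\kappa+\delta)$.*

We first check that (8) applies at the equilibrium.

**Lemma 2** *Under the hypotheses of Theorem 3, at every equilibrium and for every $i$,*
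$$v_i\ge0\qquad\text{and}\qquad U_i(b)\le\delta U_i(x_i)+v_ib\quad\text{for all }b\ge0.$$

**Proof.** Clearly $v_i\ge0$ if $x_i=0$ or $r_i$ is non-decreasing. Otherwise $\mathcal P$ is downward closed, and $v_i\ge0$ follows from (2) or (5), with $\vec z$ obtained from $\vec x$ by setting coordinate $i$ to zero.

If $x_i\le x_0$, the second claim is (8). If $x_i>x_0$, then $r_i'(x_0)=0$, since either $x_0$ is an interior maximizer or $r_i\equiv0$. In that case (8) gives $U_i(b)\le\delta U_i(x_0)\le\delta U_i(x_i)$. ∎

**Proof of Theorem 3.** For $\vec z\in\mathcal P$, Lemma 2, Lemma 1 and (1) give
$$\sum_iU_i(z_i)\le\delta\sum_iU_i(x_i)+\sum_iv_iz_i\le(\delta+\kappa)\sum_iU_i(x_i).\qquad∎$$

**Remark** For downward closed $\mathcal P$, the theorem also covers the truncated utilities $U_i(\min\{t,t_i\})$ considered in [8], with the left derivative used at $t_i$. Lowering each $z_i$ to $\min\{z_i,t_i\}$ preserves welfare and does not reduce revenue. So it suffices to apply the theorem to the untruncated utilities on $\mathcal P\cap\prod_i[0,t_i]$.

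## 5 Multiple Providers

Now provider $k\in\{1,\dots,m\}$ chooses an allocation $\vec x^k$ from a convex set $\mathcal P_k\subseteq\mathbb R_+^n$. User $i$ has utility $U_i(x_i)$, where $x_i=\sum_kx_i^k$. Write $x_i^{-k}=x_i-x_i^k$.

As in [8, Section 5], a profile is an *equilibrium* if each provider maximizes its revenue given the others' allocations. That is, each $\vec x^k$ is an equilibrium in the sense of Section 2 for the set $\mathcal P_k$ and the shifted utilities $t\mapsto U_i(x_i^{-k}+t)$. Efficiency is measured against all $\vec z=\sum_k\vec z^k$ with $\vec z^k\in\mathcal P_k$.

**Theorem 4** ([8, Theorem 5]) *Suppose that $t\mapsto U_i(a+t)$ is a δ-utility for every $i$ and every $a\ge0$, and that (D) holds. Then every equilibrium has efficiency at least*

*(i) $1/(1+\delta)$ under price taking users;*

*(ii) $1/(1+2/\sqrt3+\delta)$ under price anticipating users.*

**Comments.** By Theorem 2, both constants are best possible at $\delta=0$.

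**Proof.** The shifted utilities inherit (D), because the derivative of $tU_i'(a+t)$ is at least $r_i'(a+t)$. So Lemmas 1 and 2 apply to each provider. Let $v_i^k\ge0$ be provider $k$'s marginal revenue from user $i$, and let $\vec z=\sum_k\vec z^k$ with $\vec z^k\in\mathcal P_k$. By Lemma 2, for every $k$,
$$U_i(z_i)\le U_i(x_i^{-k}+z_i)\le\delta U_i(x_i)+v_i^kz_i.$$
Choosing the $k$ with the smallest $v_i^k$, we get
$$U_i(z_i)\le\delta U_i(x_i)+\sum_kv_i^kz_i^k.\tag{9}$$
Lemma 1 for each provider, followed by (1), gives
$$\sum_k\sum_iv_i^kz_i^k\le\kappa\sum_k\sum_ix_i^kU_i'(x_i)=\kappa\sum_ir_i(x_i)\le\kappa\sum_iU_i(x_i).$$
Summing (9) over $i$ now yields $\sum_iU_i(z_i)\le(\delta+\kappa)\sum_iU_i(x_i)$. ∎

## 6 Discussion and Related Work

The model, the δ-utilities and all four theorems are due to Nguyen and Vojnović. Their report [8] was followed by a conference version [9]; see also Nguyen's thesis [7]. We know of no proofs other than theirs. The comparison below is with the text of [8].

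That proof of the main theorem has four stages.

1. The implicit function $R(\cdot)$ is shown to be concave (Proposition 1 there).
2. A level set of $R(\cdot)$ is separated from $\mathcal P$, which reduces the problem to one linear constraint.
3. The reduced problem is analyzed for linear utilities by implicit differentiation and Lagrange multipliers (Section 4.1.1).
4. For general utilities, an auxiliary linear game is built for each provider. Its equilibrium is shown to have the same payment shares as the original one and no greater revenue (Claims 3 and 4).

Inequality (5) replaces the first two stages and the multiplier analysis of the third. It holds for nonlinear utilities as it stands, so the fourth stage disappears. It also replaces the separate proof of the revenue bound, which inductively constructs an allocation whose $k+1$ largest values $r_i(x_i)$ coincide.

Several ingredients come from [8] and are reproved here. These are the share variables $y_i$, the statement of Lemma 1 (inequality (25) there), and the two estimates in terms of the largest share ((15) and (16) there, for the reduced linear game). The choice of the smallest marginal revenue in Section 5 is also theirs, as is the tight instance up to scaling.

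Separating one large user from the rest goes back to the analysis of the unweighted mechanism by Johari and Tsitsiklis [5]. Variational inequalities are a standard tool for bounding the price of anarchy, and Correa, Schulz and Stier-Moses [3] use one to revisit the bound of [5]. Theirs describes the equilibrium among users, whereas (5) describes the optimum of a provider who anticipates that equilibrium. In a similar spirit, Fu and Wu [4] optimize the biases of a lottery contest without solving for its equilibrium.

Christodoulou, Sgouritsa and Tang [2] study proportional allocation under polyhedral constraints with a non-negative matrix. Caragiannis, Fotakis and Skoulakis [1] prove efficiency and revenue bounds for a family of uniform-price variants. In both papers the mechanism is fixed, rather than tuned by a revenue-maximizing provider.

## 7 Conclusion

Holding the revenue fixed in its defining equation gives a first-order condition with the explicit weights $(1-y_i)^2$. Bounding these weights through the largest share gives the efficiency theorem, and bounding them through the $(k+1)$st largest gives the revenue theorem. We have not determined whether $1/(\kappa+\delta)$ is best possible for $\delta>0$.

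## References

[1] I. Caragiannis, D. Fotakis, and S. Skoulakis. A unified framework for uniform-price resource allocation mechanisms. arXiv:2606.06151, 2026.

[2] G. Christodoulou, A. Sgouritsa, and B. Tang. On the efficiency of the proportional allocation mechanism for divisible resources. *Theory of Computing Systems*, 59(4):600–618, 2016.

[3] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. The price of anarchy of the proportional allocation mechanism revisited. In *Proc. of WINE*, pages 109–120, 2013.

[4] Q. Fu and Z. Wu. On the optimal design of biased contests. *Theoretical Economics*, 15:1435–1470, 2020.

[5] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3):407–435, 2004.

[6] F. P. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8:33–37, 1997.

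[7] T. Nguyen. *Revenue in Resource Allocation Games and Applications*. PhD thesis, Cornell University, 2010.

[8] T. Nguyen and M. Vojnović. The weighted proportional allocation mechanism. Technical Report MSR-TR-2009-123, Microsoft Research, 2009.

[9] T. Nguyen and M. Vojnović. Weighted proportional allocation. In *Proc. of ACM SIGMETRICS*, pages 173–184, 2011.

## Appendix

The two examples below are not used in the proofs.

### A.1 Positive Revenue Is Needed

Take linear utilities, price anticipating users, and a provider who can serve only one user. Every allocation has revenue zero. If maximizers with zero revenue counted as equilibria, then $\vec x=0$ would be one, with efficiency $0$.

### A.2 Condition (D) Cannot Be Omitted

Take the polyhedron $\mathcal P=\{(t,t):0\le t\le M\}$ and the utilities $U_1(t)=\log(1+t)$ and $U_2=3u$, where $u(t)=1-e^{-t}$. Both are 2-utilities, even with the concavity requirement of [8].

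- For $U_1$, the function $r(t)=t/(1+t)$ is concave and $x_0=\infty$. With $v=r'(a)=(1+a)^{-2}$,
$$\sup_{b\ge0}\,\big(U_1(b)-vb\big)=-\log v-1+v\le2U_1(a).$$
- For $u$, the function $r(t)=te^{-t}$ is concave on $[0,x_0]=[0,1]$. With $v=r'(a)=(1-a)e^{-a}\in[0,1]$,
$$\sup_{b\ge0}\,\big(u(b)-vb\big)=1-v+v\log v\le1-v=u(a)+ae^{-a}\le2u(a).$$

Every shift of either utility is obtained from it by rescaling an axis and adding a non-negative constant. Hence all shifts are non-constant 2-utilities.

Under price taking users, the revenue at $(t,t)$ is $t/(1+t)+3te^{-t}$, which exceeds $1$ at $t=1$ and tends to $1$ as $t\to\infty$. Under price anticipating users it is $\sqrt{r_1(t)r_2(t)}$, which is positive for $t>0$ and tends to $0$. In either case it has a maximizer $t^*$ on $\mathbb R_+$, so $(t^*,t^*)$ is an equilibrium for every $M\ge t^*$. The maximum welfare exceeds $\log(1+M)$, so the efficiency tends to $0$ as $M\to\infty$.
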